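# Lower bounds for vertex separators beyond the $1/\sqrt{\log n}$ threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex expansion $\psi(G)$ of an $n$-vertex graph is the least value of $|S|/\min\{|A|,|B|\}$ over its vertex separators $(A,B,S)$. The algorithm of Feige, Hajiaghayi, and Lee approximates $\psi(G)$ within $O(\sqrt{\log n})$ provided that $\psi(G)\le c/\sqrt{\log n}$. We show that approximation breaks down just beyond this range.

Assume that NP is not contained in $\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$, and fix $\sigma,\tau>0$ with $\sigma+\tau<1/2$. Then no polynomial-time algorithm distinguishes graphs that have an almost perfectly balanced separator of expansion at most $(\log n)^{-\sigma}$ from graphs with $\psi(G)\ge 2^{(\log n)^\tau}$. Under the same assumption, treewidth at most $n/(\log n)^\sigma$ cannot be distinguished from treewidth at least $(1-2^{-(\log n)^\tau})n$.

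We also prove an unconditional bound. For infinitely many $n$, the sum-of-squares relaxation of any fixed polylogarithmic degree has integrality gap $\sqrt{\log n}/(\log\log n)^{O(1)}$ for min-ratio vertex cuts and balanced vertex separators. All of these results follow from one elementary gap amplification theorem.

## 1 Introduction

A *vertex separator* of a graph $G=(V,E)$ is a partition $(A,B,S)$ of $V$ with no edge between $A$ and $B$. There are two natural ways to compare the size of $S$ with that of the smaller side, say $B$. The *ratio* $|S|/(|B|+|S|)$ measures the progress of a divide and conquer algorithm. The *expansion* $|S|/|B|$ counts only the vertices that are actually cut off. We write $\psi(G)$ for the least expansion of a separator whose sides are both nonempty, and $n=|V|$.

Feige, Hajiaghayi, and Lee [7], building on Arora, Rao, and Vazirani [2], approximate the minimum ratio within $O(\sqrt{\log n})$, and deduce similar bounds for balanced separators and treewidth. They also show that expansion cannot be approximated within some factor $n^\delta$, unless NP has subexponential algorithms [7, Appendix A.1]. The graphs in that argument have no small separators: the optimal $S$ is nearly the whole graph.

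This leaves open the case in which a good separator exists. If $\psi(G)\le1$, the two objectives have the same optimum up to a factor of 2. Even so, an approximately optimal ratio guarantees small expansion only when $\psi(G)\le c/\sqrt{\log n}$. For larger values, the guarantee of [7] can be met by a separator that cuts off almost nothing.

In the present work, we show that this limitation is inherent, under the assumption

$$\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma}).\tag{$*$}$$

Once the promise is weakened to $\psi(G)\le(\log n)^{-1/2+\varepsilon}$, the achievable approximation ratio jumps from $O(\sqrt{\log n})$ to at least $2^{(\log n)^{\Omega(\varepsilon)}}$.

### 1.1 Some related work

Our starting point is the quasi-random PCP of Khot [11]. Under $(*)$, he used it to rule out approximation schemes for minimum bisection, densest $k$-subgraph, and balanced biclique. Feige [6] had obtained such results from an average-case assumption. Ambühl, Mastrolilli, and Svensson [1] used the same PCP to rule out an approximation scheme for uniform sparsest cut.

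The Small Set Expansion Hypothesis gives hardness within every constant factor for vertex expansion [12] and treewidth [19]. It also gives hardness of balanced biclique with almost perfect completeness and arbitrarily small constant soundness [13]. Recently, uniform sparsest cut was shown to be NP-hard to approximate within every constant [14], and Bonnet [4] deduced the same for treewidth. These two results use a weaker assumption than ours, but give only constant factors.

As for relaxations, the vector program of [7] has integrality gap $\Theta(\sqrt{\log n})$. For edge cuts, the basic program with triangle inequalities has gap $\Omega(\sqrt{\log n}/(\log\log n)^3)$ [15]. Neither example addresses the higher levels of the sum-of-squares hierarchy, for which Guruswami, Sinop, and Zhou [10] proved constant gaps in the edge case.

### 1.2 Results and techniques

In Section 4, we prove our main result. Assume $(*)$, and let $\sigma,\tau>0$ satisfy $\sigma+\tau<1/2$. Then it is hard to distinguish $\psi(G)\le(\log n)^{-\sigma}$ from $\psi(G)\ge2^{(\log n)^\tau}$, even if the good separator is almost perfectly balanced. By [7], the constant $1/2$ cannot be increased. Section 6 gives consequences for balanced separators, treewidth, and almost bipartite graphs.

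In Section 5, we show without any assumption that sum-of-squares relaxations of fixed polylogarithmic degree improve the worst-case integrality gap of [7] by at most a power of $\log\log n$.

The proofs move back and forth between separators and *dispersers*, which are bipartite graphs in which every fairly large set on the left sees nearly the whole right side. (See Chen [5] for earlier work on approximating dispersers.) Section 2 turns Khot's PCP into a gap between dispersers and bipartite graphs that contain a planted set with a small neighborhood. This planted set is far smaller than its neighborhood, which makes the gap expensive to use.

Section 3 introduces two products. The first takes an OR of many planted events and produces a separator instance. The second takes an AND of separator instances and produces a new bipartite instance, in which the planted set and its neighborhood have comparable measure. After two rounds, a final OR gives graphs that either have a balanced separator of measure $\varphi$, or have no two separated sets of measure $e^{-D}$. The logarithm of the instance size grows by a factor of only $(D/\varphi)^2\operatorname{polylog}(D/\varphi)$, which explains the condition $\sigma+\tau<1/2$.

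The planted separators resemble the tribes function of Ben-Or and Linial [3]. The soundness proofs fix one coordinate at a time while tracking densities, in the manner of Frankl and Rödl [8].

Throughout, $\mu$ denotes the uniform probability measure on the finite set at hand, and $\log$ is to base 2. Two vertices *touch* if they are equal or adjacent. Two sets touch if they contain vertices that do.

## 2 From quasi-random hypergraphs to dispersers

### 2.1 Quasi-random hypergraphs

Fix $d\ge3$. Implicit constants in Sections 2 and 3 may depend on $d$. A hypergraph $H=(W,\mathcal E)$ consists of a set $W$, whose size is even and sufficiently large in terms of $d$, and a multiset $\mathcal E$ of subsets of $W$ of size at most $d$. Put $N=|W|+|\mathcal E|$. A *half-set* is a set $Z\subseteq W$ with $|Z|=|W|/2$, and its *value* is the fraction of hyperedges that it contains.

We call $H$ *planted* if some half-set has value in $[\frac32 2^{-d},\frac12]$. We call it *quasi-random* if every half-set has value within $2^{-20d}$ of $2^{-d}$.

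**Theorem 2.1** (Khot, [11]). *For every sufficiently small $\gamma>0$, there are an integer $d\ge 3$ and a randomized reduction that maps a SAT instance of size $n_0$ to a hypergraph $H$ in time $2^{O(n_0^\gamma)}$. With high probability, $H$ is planted if the instance is satisfiable, and quasi-random otherwise.*

In Khot's formulation, $W$ is the set of proof positions and $\mathcal E$ lists the query sets. The zeros of a correct proof form a half-set of value at least $(1-O(1/d))2^{-(d-1)}$, where $d$ grows as $\gamma\to0$. This value is at most $1/2$ because each query is uniformly distributed.

We need a bound that applies beyond half-sets.

**Lemma 2.2.** *If $H$ is quasi-random and $h:W\to[0,1]$ has mean $\nu$, then*
$$\mathbb E_{e\in\mathcal E}\prod_{v\in e}h(v)\le1.1\max\{\nu,1/8\}^d.$$

*Proof.* First let $g:W\to[0,1]$ have mean $1/2$. Select each $v$ independently with probability $g(v)$, and then add or delete uniformly random vertices to obtain a half-set. Any given vertex is affected by this correction with probability at most $|W|^{-1/2}$. Hence $\mathbb E_e\prod_{v\in e}g(v)$ is within $2^{-20d}+d|W|^{-1/2}\le2^{-19d}$ of $2^{-d}$.

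Taking $g\equiv1/2$ shows that at most a $2^{-18d}$ fraction of the hyperedges have fewer than $d$ vertices. Let $\Psi(g)=\mathbb E_e[\mathbf 1_{|e|=d}\prod_{v\in e}g(v)]$. Then $\Psi$ is homogeneous of degree $d$, and $|\Psi(g)-2^{-d}|\le2^{-17d}$ for every $g$ as above.

We may assume $\nu>0$. The polynomial $F(s)=\Psi(\frac12+s(h-\nu))-2^{-d}$ has degree at most $d$, and $|F|\le2^{-17d}$ on $[-\frac12,\frac12]$. By the extremal property of Chebyshev polynomials, $|F(s)|\le2^{-17d}(4s)^d$ for $s\ge\frac12$. Setting $s=1/(2\nu)$ and using homogeneity gives $\Psi(h)\le\nu^d+2^{-15d}$. The expectation in the lemma is therefore at most $\nu^d+2^{-14d}$, which suffices. □

### 2.2 Gap systems

Consider a bipartite graph with sides $X$ and $Y$. We call the elements of $X$ *labels* and those of $Y$ *guards*. We write $\Gamma(U)$ for the neighborhood of $U\subseteq X$. The *length* of the graph is $\log(|X||Y|)$.

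**Definition 2.3.** Let $k\ge2$ and $D\ge1$ be integers, and let $0<a\le1/k$. A bipartite graph constructed from $H$ is a *$(k,D,a)$-system* if the following hold.

1. If $H$ is planted, there are $P\subseteq X$ and $Q\subseteq Y$ with $\Gamma(P)\subseteq Q$, $a\le\mu(P)\le1/k$, and $\mu(Q)\le1/k$.
2. If $H$ is quasi-random, every $U\subseteq X$ with $\mu(U)\ge ae^{-D}$ has $\mu(\Gamma(U))>1-1/k$.

All constructions below take time polynomial in the size of their output.

**Lemma 2.4.** *For all $k$ and $D$, one can construct a $(k,D,a)$-system with $1/a\le(ke^D)^{O(1)}$ and length at most $(ke^D)^{O(1)}\log N$.*

*Proof.* Let $Y_0$ consist of $W$ and $|W|$ dummy vertices. Join each hyperedge to its own vertices and to all the dummies. Join $x\in\mathcal E^j$ to $y\in Y_0^j$ if they are joined in every coordinate.

Let $j$ be the least integer with $(15/11)^j\ge e^D(2k^2)^{3d}$. Then $(4/3)^j\ge2k$. Put
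$$a=\left(\tfrac32 2^{-d}\right)^j,\qquad s=\lfloor(4/3)^j/k\rfloor,\qquad X=\mathcal E^j,\qquad Y=(Y_0^j)^s.$$
A label is adjacent to a guard if it is joined to at least one of the guard's $s$ blocks. Since $j=O(D+\log k)$, the size bounds hold.

Suppose that $H$ is planted, with half-set $Z$. Let $P_0$ be the set of hyperedges inside $Z$, and let $Q_0$ consist of $Z$ and the dummies. Take $P=P_0^j$, and let $Q$ be the set of guards having a block in $Q_0^j$. Then $\Gamma(P)\subseteq Q$, $a\le\mu(P)\le2^{-j}\le1/k$, and $\mu(Q)\le s(3/4)^j\le1/k$.

Suppose now that $H$ is quasi-random, and put $r=1/(3d)$. For $f:\mathcal E^i\to\mathbb R_+$ and $y\in Y_0^i$, let $f^*(y)$ be the maximum of $f$ over the tuples joined to $y$, or $0$ if there are none. We claim that
$$\mathbb E\,(f^*)^r\ge c^i(\mathbb Ef)^r,\qquad\text{where }c=\tfrac34(2^d/1.1)^r.\tag{1}$$

For $i=1$, scale so that $\max f=1$. Let $h$ be the restriction of $(f^*)^r$ to $W$, and let $\nu$ be its mean. The left side of (1) is $(1+\nu)/2$. Since $f(e)\le h(v)^{3d}$ for each $v\in e$, we have $f(e)\le\prod_{v\in e}h(v)$. By Lemma 2.2, the right side is at most $\frac34(2\max\{\nu,1/8\})^{1/3}$. This is less than $1/2$ when $\nu\le1/8$. Otherwise it is at most $(1+\nu)/2$, by the AM–GM inequality for $\frac12,\frac12,\nu$.

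The induction is the usual one for the Prékopa–Leindler inequality. Let $\bar f(e)=\mathbb Ef(e,\cdot)$, and fix the first coordinate $y_1$. For every $e$ joined to $y_1$, the inductive hypothesis bounds the conditional mean of $(f^*)^r$ from below by $c^{i-1}\bar f(e)^r$. Maximize over $e$, average over $y_1$, and apply the case $i=1$ to $\bar f$. This proves (1).

Apply (1) to the indicator of a set $U$ with $\mu(U)\ge ae^{-D}$. A random block is joined to some member of $U$ with probability at least
$$(3/4)^j\left((15/11)^je^{-D}\right)^r\ge2k^2(3/4)^j\ge k/s.$$
Thus a random guard lies outside $\Gamma(U)$ with probability at most $e^{-k}<1/k$. □

## 3 A framework for amplification

### 3.1 Fixing coordinates

Let $U$ be a subset of a finite product set, and suppose that some coordinates have been fixed. The *density* $\rho$ of $U$ is the fraction of completions that lie in $U$. When $\rho>0$, the *gain* of a value for an unfixed coordinate is the factor by which fixing it would multiply $\rho$. The gains at a coordinate have mean 1 and are at most $1/\rho$.

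Given $0<\kappa<1$, call a value *good* if its gain is at least $1-\kappa$. Since $1\le(1-\kappa)+\mu(\text{good})\cdot\max(\text{gain})$, we have the following.

**Observation 3.1.** *The good values have measure at least $\kappa\rho$. If no gain exceeds 3, they have measure at least $\kappa/3$.*

Fixing a coordinate to a value of gain greater than 3 will be called a *skip*.

Next, let $q\ge2$ be an integer, $\theta=1/q$, and $\Omega=X\times[q]$. An element $(x,c)\in\Omega$ has label $x$. It is *grey* if $c=1$ and *black* otherwise. Two elements are *compatible* if they have the same label or are both grey.

**Lemma 3.2.** *If $f,g:\Omega\to[0,\sqrt{1+\theta}]$ both have mean 1, then $f(u)g(u')\ge1$ for some compatible $u,u'$.*

*Proof.* Suppose not. Then the maxima of $f$ and $g$ over grey elements have product less than 1. So there is an $s\in[(1+\theta)^{-1/2},(1+\theta)^{1/2}]$ such that $f'=f/s$ and $g'=sg$ are at most 1 on grey elements. Both functions are at most $1+\theta$ everywhere.

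Fix a label, and average $f'+g'$ over the $q$ elements with this label. If neither function exceeds 1 there, the average is less than 2, since $f'g'<1$ at each element. Otherwise, say that the maximum of $f'$ there is $1+h$, with $0<h\le\theta$. Then $g'<1/(1+h)$ on all $q$ elements, and the average is less than
$$1+(1-\theta)h+\frac1{1+h}\le2-\theta h+h^2\le2.$$
Thus $\mathbb E(f'+g')<2$, whereas this mean equals $s+1/s\ge2$. □

### 3.2 From systems to separators

**Lemma 3.3** (OR lemma). *Let $q\ge10$ and $D\ge1$ be integers, let $1\le R\le D$, and put $\theta=1/q$ and $k=30q^2D$. From a $(k,7D,a)$-system of length $L$, one can construct a graph $G$ on $n$ vertices, with $q\le\log n\le O((R/a)(L+\log q))$, such that the following hold.*

1. *If $H$ is planted, then for each $p\in[e^{-R},\frac12]$ there is a separator $(A,B,S)$ with $\mu(B)\ge p$ and $\mu(B\cup S)\le p^{1-5\theta}$. Moreover, there are pairwise non-touching sets, each of measure at most $\theta$, whose union has measure at least $1-2\theta-e^{-R}$.*
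2. *If $H$ is quasi-random, then any two vertex sets of measure at least $e^{-D}$ touch.*

*Proof.* Put $m=\lceil R/a\rceil$ and $t=30qD=\theta k$. The vertex set of $G$ is $\Omega^m\times Y^t$. We call the first $m$ coordinates of a vertex its *slots*, and the others its guards. Two distinct vertices are adjacent if, for every $i\le m$, at least one of the following holds:

- their $i$th slots are compatible;
- the $i$th label of each vertex is adjacent, in the system, to some guard of the other vertex.

The size bounds follow from $q\le t\le k\le m$.

**The planted case.** Let $b=\mu(P)$, so that $a\le b\le\theta$. For $0\le\ell\le m$, define two sets of vertices. The set $A_\ell$ consists of those with a black slot, among the first $\ell$, whose label is in $P$. The set $B_\ell$ consists of those with no label in $P$ among the first $\ell$ slots, and no guard in $Q$.

These sets do not touch. Indeed, if slot $i$ of a vertex is black with label in $P$, then every vertex touching it has the same $i$th label or has a guard in $\Gamma(P)\subseteq Q$.

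We have $\mu(B_\ell)\ge(1-\theta)(1-b)^\ell$. Take the largest integer $\ell\ge0$ for which this lower bound is at least $p$. Then $b\ell\le\ln(1/p)$, so $\ell\le m$. Also $(1-b)^\ell\le p/(1-\theta)^2$, and therefore
$$1-\mu(A_\ell)=(1-b+\theta b)^\ell\le\frac{p}{(1-\theta)^2}\exp\left(\frac{\theta\ln(1/p)}{1-\theta}\right)\le p^{1-5\theta}.$$
The last step uses $\theta\le1/10$ and $p\le1/2$. This gives the separator.

For the second assertion, take $C_\ell=A_\ell\cap B_{\ell-1}$ for $1\le\ell\le m$. If $\ell<\ell'$, then $C_\ell\subseteq A_\ell$ and $C_{\ell'}\subseteq B_\ell$, so these sets do not touch. Each has measure at most $b$. Their union has measure at least $(1-\theta)^2(1-(1-b)^m)\ge1-2\theta-e^{-R}$.

**The quasi-random case.** Let $U$ and $U'$ have measure at least $e^{-D}$. We build touching vertices $v\in U$ and $v'\in U'$ by fixing coordinates. Let $\Phi$ be the product of the two current densities. We will maintain $\Phi\ge e^{-2D-1}$, so each density also satisfies this bound. Put
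$$\kappa=\theta/40,\qquad\alpha=ae^{-7D},\qquad\xi=\alpha e^{2D+1}.$$
Then $1/k\le\kappa/3$ and $\xi\le\kappa$. Since $m\le2D/a$, we also have $\xi\le1/(4m)$.

Process the slots in order. Let $f,g:\Omega\to\mathbb R_+$ be the current gains at slot $i$ of $v$ and $v'$, respectively.

*Case 1: the sets $\{f\ge1+\theta/4\}$ and $\{g\ge1+\theta/4\}$ both have measure less than $\alpha$.* Truncate $f$ and $g$ at $1+\theta/4$. This lowers each mean by at most $\xi$. After rescaling to mean 1, both functions are at most $(1+\theta/4)/(1-\xi)\le\sqrt{1+\theta}$. By Lemma 3.2, we can fix the two slots to compatible values while multiplying $\Phi$ by at least $(1-\xi)^2$.

*Case 2: one of these sets, say $T=\{f\ge1+\theta/4\}$, has measure at least $\alpha$.* The labels occurring in $T$ have measure at least $\alpha$ in $X$. Their neighborhood therefore has measure greater than $1-\kappa/3$.

Go through the unfixed guards of $v'$, making a skip whenever possible. At the first guard where no skip is possible, the good values have measure at least $\kappa/3$. One of them is adjacent to the label of some $u\in T$. Fix this guard of $v'$ to that value, and fix slot $i$ of $v$ to $u$.

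Now let $T'$ be the set of good values for slot $i$ of $v'$, computed at this moment. By Observation 3.1, $\mu(T')\ge\kappa e^{-2D-1}\ge\alpha$. Treat $T'$ in the same way, using the guards of $v$. Slot $i$ then meets the second condition for adjacency. Apart from skips, this step multiplies $\Phi$ by at least $(1+\theta/4)(1-\kappa)^3\ge e^{\theta/8}$.

It remains to check that the process can always continue. All steps of Case 1 together contribute a factor of at least $(1-\xi)^{2m}\ge1/2$. An unfinished step of Case 2 contributes at least $(1-\kappa)^3\ge0.9$. Thus, at any time after $c$ completed steps of Case 2 and $s$ skips,
$$1\ge\Phi\ge e^{-2D-1}e^{c\theta/8}3^s.$$
This maintains the invariant, and shows that $c+s\le8q(2D+1)\le24qD$. At most $c+s+1<t$ guards of either vertex have been fixed, so we never run out of guards.

When all slots are fixed, both densities are positive. Any completions $v\in U$ and $v'\in U'$ touch. □

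### 3.3 From separators to systems

Lemma 3.3 multiplies the length by roughly $1/a$. The next lemma brings this quantity down to $O(k)$.

**Lemma 3.4** (AND lemma). *Let $k\ge300$ and $D\ge1$ be integers, and put $\Lambda=\log(kD)$. There are integers $300\le k'=O(\Lambda^5)$ and $D'=O(\Lambda)$ with the following property. From any $(k',D',a')$-system of length $L$, one can construct a $(k,D,\frac1{500k})$-system of length at most $LD\Lambda^{O(1)}/a'$.*

*Proof.* Put
$$\lambda=\lceil\ln k\rceil\ge6,\qquad M=D+2\lambda+1,\qquad D_1=\lceil\ln(k\lambda M)\rceil,\qquad q=10\lambda D_1.$$
Take $k'=30q^2D_1$ and $D'=7D_1$. Apply Lemma 3.3 with this $q$, and with $D_1$ in place of both $D$ and $R$. Let $V$ be the vertex set of the resulting graph. The new system has
$$X=V^{(\lambda+2)M},\qquad Y=V^{\lambda M},$$
where $x$ is adjacent to $y$ if every coordinate of $y$ touches some coordinate of $x$. The length bound follows from Lemma 3.3.

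**The planted case.** Take the separator $(A,B,S)$ given by $p=1/M$. Since $M^{5/q}\le e^{1/(2\lambda)}\le1+1/\lambda$, we have $\mu(A)\ge1-u$, where $u=(1+1/\lambda)/M\le1/\lambda$. Put
$$P=A^{(\lambda+2)M},\qquad Q=(V\setminus B)^{\lambda M}.$$
Then $\Gamma(P)\subseteq Q$ and $\mu(P)\le\mu(Q)\le e^{-\lambda}\le1/k$. Using $1-u\ge e^{-u(1+u)}$, we also get
$$\mu(P)\ge\exp\left(-(\lambda+2)(1+1/\lambda)^2\right)\ge e^{-\lambda-5}\ge\frac1{500k}.$$

**The quasi-random case.** Let $U\subseteq X$ have measure at least $e^{-D}/(500k)\ge e^{-M}$, and put $\kappa=1/(2\lambda)$. We reveal a uniformly random $y\in Y$ one coordinate at a time, and try to build a neighbor $x\in U$.

Before revealing $y_j$, go through the unfixed coordinates of $x$, making a skip whenever possible. At the first coordinate where no skip is possible, the good values form a set $T$ of measure at least $\kappa/3\ge e^{-D_1}$. By Lemma 3.3, the vertices touching no member of $T$ have measure less than $e^{-D_1}$. Now reveal $y_j$. If it touches a member of $T$, fix the current coordinate of $x$ to that member. Otherwise, declare failure.

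The good values together multiply the density by at least $(1-\kappa)^{\lambda M}\ge e^{-M}$. After $s$ skips we therefore have $e^{-2M}3^s\le1$. So $s<2M$, and the coordinates of $x$ are never exhausted prematurely.

If no failure occurs, the final density is positive, and any completion in $U$ is adjacent to $y$. The probability of failure is less than $\lambda Me^{-D_1}\le1/k$. □

### 3.4 Iterating the products

**Theorem 3.5.** *Let $0<\varphi\le1/10$, and let $D\ge\ln(2/\varphi)$ be an integer. From $H$ one can construct, in time polynomial in $n$, a graph $G$ on $n$ vertices with*
$$1/\varphi\le\log n\le\log N\cdot(D/\varphi)^2\cdot\log^{O(1)}(D/\varphi),$$
*such that the following hold.*

1. *If $H$ is planted, then $G$ has a separator with $|A|,|B|\ge(\frac12-\varphi)n$ and $|S|\le\varphi n$. Moreover, the treewidth of $G$ is at most $\varphi n$.*
2. *If $H$ is quasi-random, then any two sets of at least $e^{-D}n$ vertices touch.*

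*Proof.* Put $q=\lceil10/\varphi\rceil$, $k=30q^2D$, and $\Lambda=\log(D/\varphi)$. To build a $(k,7D,\frac1{500k})$-system, Lemma 3.4 asks for a system with parameters $k'=O(\Lambda^5)$ and $D'=O(\Lambda)$. To build that one, it asks for a system with parameters $k''=O(\log^5\Lambda)$ and $D''=O(\log\Lambda)$.

Lemma 2.4 supplies the innermost system, with $1/a''\le\Lambda^{O(1)}$ and length $\Lambda^{O(1)}\log N$. The middle system then has $1/a'=500k'$ and length $\Lambda^{O(1)}\log N$. The outer system has length $D\Lambda^{O(1)}\log N$.

Apply Lemma 3.3 to the outer system, with $R=\ln(2/\varphi)$. Since $k=O(D/\varphi^2)$, the size bound follows, as does the second assertion.

For the first assertion, take $p=1/2$, and note that $p^{1-5\theta}\le\frac12+\frac52\theta$. For the treewidth, use one bag for each of the non-touching sets, and add the remaining vertices to every bag. Each bag has at most $(3\theta+e^{-R})n\le\varphi n$ vertices. □

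We write $G^+$ for the graph obtained from $G$ by adding $\lceil\varphi n\rceil\le2\varphi n$ vertices, each adjacent to every other vertex. Any separator of $G^+$ with both sides nonempty has all the new vertices in $S$. Hence, if $H$ is quasi-random, every separator of $G^+$ satisfies
$$\min\{|A|,|B|\}\le(e^{-D}/\varphi)\,|S|.\tag{2}$$

## 4 The threshold for vertex expansion

We first record what the algorithm of [7] gives.

**Proposition 4.1** (from [7, Theorem 3.11]). *There is a constant $c>0$ such that, whenever $\psi(G)\le c/\sqrt{\log n}$, one can find a separator of expansion $O(\sqrt{\log n})\,\psi(G)$ in polynomial time.*

*Proof.* With unit weights, the cited theorem returns a separator whose smaller side $B$ satisfies $|S|/(|B|+|S|)\le C\sqrt{\log n}\,\psi(G)$, for a universal constant $C$. If $c=1/(2C)$, then $|S|\le|B|$. The expansion is then at most twice the ratio. □

**Theorem 4.2.** *Assume $(*)$, and fix $\sigma,\tau>0$ with $\sigma+\tau<1/2$. No randomized polynomial-time algorithm distinguishes the following two cases for an $n$-vertex graph.*

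- **Yes.** *There is a separator of expansion at most $(\log n)^{-\sigma}$ with $|A|,|B|\ge(\frac12-(\log n)^{-\sigma})n$. Moreover, the treewidth is at most $n/(\log n)^\sigma$.*
- **No.** *Every separator satisfies $|S|\ge2^{(\log n)^\tau}\min\{|A|,|B|\}$.*

*Proof.* Put $\delta=1-2\sigma-2\tau>0$, and let $\gamma>0$ be small. Given a SAT instance of sufficiently large size $n_0$, take the hypergraph of Theorem 2.1. Set
$$L=\lceil n_0^{2\gamma/\delta}\rceil,\qquad\varphi=L^{-\sigma}/10,\qquad D=\lceil2L^\tau\rceil,$$
and construct $G^+$. Let $n$ now denote the number of vertices of $G^+$. Since $\log N=O(L^{\delta/2})$, Theorem 3.5 gives
$$\log n\le L^{1-\delta/2}\log^{O(1)}L\le L/2.$$

If $H$ is planted, add the new vertices to $S$ and to every bag. Both $|S|$ and the treewidth are at most $3\varphi n$, and both sides have at least $(\frac12-2\varphi)n\ge0.3n$ vertices. The expansion is at most $10\varphi=L^{-\sigma}\le(\log n)^{-\sigma}$, so we are in the Yes case.

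If $H$ is quasi-random, then (2) and the bound $e^{-D}/\varphi\le2^{-L^\tau}$ put us in the No case.

A polynomial-time distinguisher would therefore solve SAT in randomized time $2^{O(n_0^{2\gamma/\delta})}$. Since $\gamma$ is arbitrarily small, this contradicts $(*)$. □

In particular, under $(*)$, no polynomial-time algorithm finds a $2^{(\log n)^\tau}$-approximate separator on all graphs with $\psi(G)\le(\log n)^{-\sigma}$. Together with Proposition 4.1, this places the limit of polylogarithmic approximation at $\psi=(\log n)^{-1/2+o(1)}$. We do not know whether, for a given $\sigma<1/2$, the bound $\tau<1/2-\sigma$ can be improved.

## 5 An integrality gap for sum-of-squares

Consider the following constraints on variables $x_v,y_v,s_v$, which describe a separator with sides of prescribed sizes $n_A$ and $n_B$:
$$\begin{aligned}
&x_v^2=x_v,\quad y_v^2=y_v,\quad s_v^2=s_v,\quad x_v+y_v+s_v=1, && v\in V,\\
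&x_uy_v=x_vy_u=0, && (u,v)\in E,\\
&\textstyle\sum_vx_v=n_A,\qquad\sum_vy_v=n_B.
\end{aligned}$$
A *pseudo-separator of degree $r$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $r$ that satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$, and $\tilde{\mathbb E}[pg]=0$ for each constraint $g=0$. The last two conditions apply to all $p$ for which the product has degree at most $r$. The degree-$r$ sum-of-squares relaxation optimizes over the pairs $(n_A,n_B)$ that admit a pseudo-separator.

We use the following result, and transfer it through our reduction by substitution, as in [18].

**Theorem 5.1** (Grigoriev [9], Schoenebeck [17]). *For every $\Delta$ there is an $\eta>0$ with the following property. Choose $\Delta n_0$ independent random equations over $\mathbb F_2$, each on three distinct variables among $z_1,\dots,z_{n_0}$ and with a uniformly random right side. With probability $1-o(1)$, there is a linear functional $\tilde{\mathbb E}_0$ on real functions of degree at most $\eta n_0$ on $\{0,1\}^{n_0}$ such that:*

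- *$\tilde{\mathbb E}_01=1$, and $\tilde{\mathbb E}_0p^2\ge0$ whenever $\deg p\le\eta n_0/2$;*
- *$\tilde{\mathbb E}_0[p\chi]=0$ whenever $\deg p\le\eta n_0-3$ and $\chi$ is the indicator that a given equation is violated.*

**Theorem 5.2.** *There is a constant $C$ such that, for every fixed $K\ge1$ and infinitely many $n$, some $n$-vertex graph has the following properties.*

1. *Every separator satisfies $|S|\ge\min\{|A|,|B|\}$.*
2. *There is a pseudo-separator of degree $\lceil(\log n)^K\rceil$ with $n_A,n_B\ge0.4n$ and*
$$n-n_A-n_B\le n\,\frac{(\log\log n)^C}{\sqrt{\log n}}.$$

By the first property, every separator has ratio at least $1/2$, and every separator with both sides of size at most $3n/4$ has $|S|\ge n/8$. Thus the integrality gap is $\Omega(\sqrt{\log n}/(\log\log n)^C)$, both for min-ratio vertex cuts and for the pseudo-approximation of balanced separators.

*Proof.* Let $\varphi$ be sufficiently small, and put $n_0=\lceil\varphi^{-3K-6}\rceil$. Take a random set of equations as in Theorem 5.1. Define a hypergraph $H$ with $d=3$ on $W=[n_0]\times\{0,1\}$. Each equation contributes four hyperedges, one for each assignment to its three variables that satisfies it.

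Fix a half-set. The expected fraction of a random equation's hyperedges that it contains is $1/8+O(1/n_0)$. By Hoeffding's inequality and a union bound over at most $4^{n_0}$ half-sets, $H$ is quasi-random with probability $1-o(1)$ when $\Delta$ is a large enough constant. Fix equations for which this holds and $\tilde{\mathbb E}_0$ exists.

Construct $G^+$ with $D=\lceil\ln(2/\varphi)\rceil$, and let $n$ be its number of vertices. The first property follows from (2). Since $\log N=O(K\log(1/\varphi))$, for small $\varphi$ we have
$$1/\varphi\le\log n\le\varphi^{-2}\log^{O(1)}(1/\varphi)\le\varphi^{-3},\tag{3}$$
with an exponent independent of $K$.

Every assignment $z$ defines a half-set $Z=\{(i,z_i)\}$. Its value $\pi(z)$ is one quarter of the fraction of satisfied equations. Starting from $Z$, the planted cases of Sections 2 and 3 define the successive sets $P,Q,A,B$ by explicit rules. The only choices in these rules are the indices $\ell$ in the three uses of Lemma 3.3. Freeze these indices at the values they take when $\pi=1/4$, as they would for a satisfying assignment of a satisfiable instance of the same size. We obtain sets $A(z)$ and $B(z)$ for every $z$. They never touch, since the proofs of non-touching and of the inclusions $\Gamma(P)\subseteq Q$ do not use measures.

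A vertex of $G$ is a nested tuple whose innermost entries are colors, hyperedges, and elements of $Y_0$. The vertex set is the full product of the ranges of these entries, so there are at most $\log n$ of them. Membership in $A(z)$ or $B(z)$ depends only on the colors and on which entries lie in $P_0$ or $Q_0$. This has two consequences.

First, the functions $x_v=\mathbf 1_{v\in A(z)}$, $y_v=\mathbf 1_{v\in B(z)}$, and $s_v=1-x_v-y_v$ have degree at most $3\log n$ in $z$. They satisfy all the vertex and edge constraints identically.

Second, since $\mu(P_0)=\pi(z)$ and $\mu(Q_0)=3/4$, the sizes $|A(z)|$ and $|B(z)|$ are polynomials of degree at most $\log n$ in $\pi(z)$. Let $n_A$ and $n_B$ be their values at $\pi=1/4$. Then $|A(z)|-n_A$ and $|B(z)|-n_B$ are polynomial multiples of $\pi(z)-1/4$, which is a linear combination of the indicators $\chi$.

Substituting these functions and applying $\tilde{\mathbb E}_0$ therefore gives a pseudo-separator of any degree $r$ with $3r\log n\le\eta n_0$. By (3) and the choice of $n_0$, this allows $r=\lceil(\log n)^K\rceil$.

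Finally, the planted case of Theorem 3.5 gives $n_A,n_B\ge(\frac12-2\varphi)n$ and $n-n_A-n_B\le3\varphi n$. By (3), $\varphi\le(\log\log n)^{O(1)}/\sqrt{\log n}$. □

## 6 Balanced separators and applications

Throughout this section, $\sigma,\tau>0$ are fixed with $\sigma+\tau<1/2$. "Hard" means impossible in randomized polynomial time.

**Balanced separators.** The pseudo-approximation in [7] relaxes the balance from $2/3$ to $3/4$. Theorem 4.2 shows that beyond the threshold, even a drastic relaxation does not help. Assuming $(*)$, suppose we are given a graph with an almost perfectly balanced separator of size $n/(\log n)^\sigma$. Then it is hard to find a separator of *any* size whose two sides both have more than $n/2^{(\log n)^\tau}$ vertices.

**Treewidth.** In the same range, it is hard to improve noticeably on the tree decomposition with a single bag.

**Corollary 6.1.** *Assuming $(*)$, it is hard to distinguish $n$-vertex graphs of treewidth at most $n/(\log n)^\sigma$ from those of treewidth at least $(1-2^{-(\log n)^\tau})n$.*

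*Proof.* Apply Theorem 4.2 with some $\tau'\in(\tau,\frac12-\sigma)$. A graph of treewidth $w$ has a set $S$ of at most $w+1$ vertices such that each component of $G-S$ has at most $(n-|S|)/2$ vertices [16]. The components can be grouped into two sides, each of size at least $(n-|S|)/3$. In the No case this gives $n-w-1\le3n\,2^{-(\log n)^{\tau'}}$, which suffices for large $n$. □

In particular, under $(*)$, the exponent $1/2$ cannot be lowered in the approximation ratios of [7] for min-ratio vertex cuts, balanced separators, or treewidth.

**Almost bipartite graphs.** A small change to the last product gives one more consequence.

**Corollary 6.2.** *Assuming $(*)$, it is hard to distinguish $n$-vertex graphs having two disjoint independent sets of size at least $(\frac12-(\log n)^{-\sigma})n$ from those having no independent set of size $n/2^{(\log n)^\tau}$.*

*Proof.* Use the parameters from the proof of Theorem 4.2. Before the last application of Lemma 3.3, replace $X$ by $X\times\{\pm1\}$, giving both copies of a label the same neighbors. This preserves the parameters of the system, with planted set $P\times\{\pm1\}$. Negating the signs of all slots is an involutive automorphism $v\mapsto-v$ of $G$.

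Let $M=\lceil e^D\rceil$. Form a graph on $V(G)\times[M]$ by joining distinct vertices $(v,i)$ and $(v',i')$ whenever $v$ touches $-v'$ in $G$. It has at most $2^L$ vertices.

In the planted case, split each set $C_\ell$ from the proof of Lemma 3.3 according to the sign of slot $\ell$. Let $C^+$ and $C^-=-C^+$ be the resulting unions. They do not touch. For different $\ell$ this was already shown. For equal $\ell$, the two slots are black with different planted labels, and neither vertex has a guard in $Q$. Hence $C^+\times[M]$ and $C^-\times[M]$ are independent, and each has measure at least $(1-\varphi)/2$.

In the quasi-random case, consider any independent set. It contains at most one copy of each $v$ that touches $-v$. Let $I$ be the set of all other $v$ of which it contains a copy. Then $I$ does not touch $-I$, so $\mu(I)<e^{-D}$. The independent set therefore has measure less than $1/M+e^{-D}\le2^{-L^\tau}$. The running time argument is the same as in Theorem 4.2. □
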